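\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}[section]
\newtheorem{deff}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\overline{\mathcal M}}
\newcommand{\LB}{\mathcal L}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ph}{\varphi}

\title{Factor Variational Bayes with a Learned Diagonal:\\
Damping and Overparameterization for Smooth, Strongly Log-Concave Posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In high dimensions, Gaussian Variational Bayes (VB) is often run with a factor covariance $BB^\top+D^2$, whose loadings $B$ range over a quotient manifold. When the diagonal $D$ is learned, the evidence lower bound can have arbitrarily poor local maxima, however many factors are fitted. This paper removes the obstruction by damping the lower bound: we subtract $\tau\in(0,1/2]$ times the mutual information between the model parameter and the latent factors. Consider a smooth, strongly log-concave posterior with affine-invariant condition number $\kappa$, and put $R=r/\tau^2$. If the number of factors is at least a universal multiple of $R+R^{1/3}(\log\kappa)^{2/3}$, then every second-order stationary point of the damped bound is at least as good as its global maximum over all $r$-factor Gaussians. This threshold does not depend on the dimension, and it is sharp up to a constant factor, jointly in $r$, $\tau$ and $\kappa$. The Kullback--Leibler divergence of such a point exceeds the best $r$-factor value by $\mathcal O(r\tau\log(K/\tau))$, where $K$ is the ordinary condition number. A perturbed stochastic gradient algorithm visits a point of this quality, up to any prescribed error, in polynomial time.

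\medskip
\noindent\textbf{Keywords.} Variational Bayes, factor covariance, quotient manifold, Heywood case, overparameterization.
\end{abstract}

\section{Introduction}
Variational Bayes (VB) replaces a posterior distribution by the member of a tractable family that maximizes a lower bound on the marginal likelihood. For a model with $d$ parameters, a Gaussian family with unrestricted covariance needs order $d^2$ variational parameters. A standard alternative is the factor covariance $\Sigma=BB^\top+D^2$, where $B$ has $p\ll d$ columns and $D$ is diagonal (Miller et al., 2017; Ong et al., 2018).

Tran, Nguyen and Nguyen (2019) observe that such parameter spaces are manifolds, and they develop VB in that setting. The factor family is their motivating example of a quotient manifold, and one of their aims is to make VB less dependent on its initialization. Without a convexity assumption, their analysis concludes that the gradient becomes small. It leaves open how good the resulting approximation is, compared with the best one available.

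The diagonal is what makes this question hard. A matrix with one positive diagonal entry and no other nonzero entries is both diagonal and of rank one. A factor can therefore be wasted on a single coordinate, with $D$ compensating for it. This is closely related to the Heywood cases of factor analysis, and adding factors does not cure it (Lemma \ref{lem:trap}). We show that adding factors does cure it once the entropy contributed by the factors is slightly discounted. There are three contributions, all for smooth, strongly log-concave posteriors.
\begin{itemize}
\item We prove that, with order $r/\tau^2+(r/\tau^2)^{1/3}(\log\kappa)^{2/3}$ factors, every second-order stationary point of the $\tau$-damped lower bound is at least as good as its global maximum over $r$-factor Gaussians. The diagonal is free on both sides of the comparison. We assume no incoherence, no eigenvalue gap and no factor structure in the posterior. A dimension-free bound on the Kullback--Leibler (KL) divergence follows.
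\item We construct posteriors showing that this number of factors is necessary, up to a universal constant, for all $r$, $\tau$ and $\kappa$.
\item We show that a stochastic gradient algorithm with $\mathcal O(dp)$ memory visits a point that attains the KL bound, up to any prescribed error, after polynomially many gradient evaluations in expectation.
\end{itemize}

Section \ref{sec:factor} describes the factor family and reviews earlier work. Section \ref{sec:damped} introduces the damped bound and the algorithm, and Section \ref{sec:analysis} states the results. Section \ref{sec:app} gives applications and Section \ref{sec:concl} discusses limitations. All proofs are in the Appendix.

\section{VB on the factor manifold}\label{sec:factor}
Let $\pi(\theta)\propto e^{-V(\theta)}$ be the posterior on $\R^d$, where $e^{-V}$ is the product of the prior and the likelihood.

\begin{deff}
A potential $V\in C^2(\R^d)$ is \emph{$\kappa$-conditioned} if there is a matrix $H_0\succ0$ with $H_0\preceq\nabla^2V(\theta)\preceq\kappa H_0$ for all $\theta$.
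\end{deff}

The smallest such $\kappa$ is the affine-invariant condition number used by Lai and Chen (2026). It equals one for every Gaussian posterior.

Let $\M_p$ be the set of triples $\lambda=(\mu,B,D)$ with $\mu\in\R^d$, $B\in\R^{d\times p}$ and $D$ diagonal with positive diagonal entries. The approximation $q_\lambda=N(\mu,\Sigma)$, $\Sigma=BB^\top+D^2$, is the law of
\begin{equation}\label{eq:latent}
\theta=\mu+Bz+Dz_0,\qquad (z,z_0)\sim N(0,I_{p+d}).
\end{equation}
The lower bound is
\[
\LB(\lambda)=-\E_{q_\lambda}[V+\log q_\lambda]=\log\textstyle\int e^{-V}-\KL(q_\lambda\|\pi).
\]
It is unchanged when $B$ is multiplied on the right by an orthogonal matrix. Identifying such loadings, for $B$ of full rank, gives the quotient manifold considered by Tran et al.\ (2019). We work on the total space $\M_p$, which also contains the rank-deficient loadings.

\begin{lm}\label{lem:trap}
For every $p\ge1$ and $c>0$ there is a Gaussian posterior on $\R^{p+2}$ that belongs to the one-factor family, and for which $\LB$ has a (non-strict) local maximizer $\lambda\in\M_p$ with $\KL(q_\lambda\|\pi)>c$.
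\end{lm}

So no number of factors that is independent of the dimension gives a guarantee for all local maxima of $\LB$ itself.

\subsection*{Related work}
For log-concave posteriors, the Gaussian lower bound is concave in the mean and a triangular or symmetric square root of the covariance; see Challis and Barber (2013). This property and its Wasserstein counterpart underlie the guarantees of Lambert et al.\ (2022), Domke et al.\ (2023) and Ko et al.\ (2024). Lai and Chen (2026) prove global convergence of natural gradient methods with full covariance. In fixed dimension they also obtain local rates that depend logarithmically on the condition number, extending Chen et al.\ (2023). These results do not cover the factor family.

Zhou et al.\ (2021) and Modi et al.\ (2024) give algorithms for factor covariances. Bhatia et al.\ (2022) analyze low-rank corrections of a fixed isotropic precision matrix through a connection with the power method. We know of no earlier guarantee that covers all local optima of factor VB with a learned diagonal.

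The form of our conclusion is known in low-rank optimization as \emph{restricted optimality}. The closest result is that of Ha et al.\ (2020), who build on Liu and Barber (2020). For a matrix objective with restricted condition number $\kappa'$, they show that second-order stationary points of a rank-$p$ factorization are as good as every matrix of rank less than $p/\kappa'^2$. Zhang (2022) obtains a threshold, also quadratic in the condition number, for global optimality. From this literature we borrow the idea of testing the Hessian by tilting one factor towards an unused direction. Its theorems do not apply here, because $\LB$ need not be concave in $\Sigma$, and a free diagonal destroys restricted strong concavity in $BB^\top$.

Penalties against the degeneracy found by Heywood (1931) have a long history in factor analysis (Martin and McDonald, 1975; Akaike, 1987; Li and Shkolnik, 2024). The penalty used below is a scale-invariant form of the log-determinant rank surrogate of Fazel et al.\ (2003). Our contribution is to determine its effect on all second-order stationary points.

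\section{VB with a damped lower bound}\label{sec:damped}
\subsection{Damping}
In \eqref{eq:latent}, the mutual information between $\theta$ and $z$ is
\[
\mathcal I(\lambda)=\tfrac12\log\det(I+B^\top D^{-2}B)=\tfrac12\log\det\Sigma-\log\det D\ge0 .
\]
For $\tau\in(0,1/2]$, the \emph{damped lower bound} is
\begin{equation}
\LB_\tau(\lambda)=\LB(\lambda)-\tau\,\mathcal I(\lambda).
\end{equation}
It is still a lower bound on the log marginal likelihood. It is well defined on the quotient manifold and does not depend on the units of the coordinates. It costs no more to evaluate than $\LB$.

Put $U=V/(1-\tau)$ and $\rho=\tau/(1-\tau)$. Then $U$ is $\kappa$-conditioned whenever $V$ is, and $-\LB_\tau=(1-\tau)F+\text{const}$, where
\begin{equation}\label{eq:F}
F(\lambda)=\E_{q_\lambda}U-\tfrac12\log\det\Sigma-\rho\log\det D .
\end{equation}

\subsection{Damped factor VB algorithm}
For the algorithm, suppose that the coordinates are scaled so that
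\begin{equation}\label{eq:K}
I\preceq\nabla^2V(\theta)\preceq KI\quad\text{for all }\theta .
\end{equation}
Let $\sigma^2=\tau/(2K)$, write $D^2=\sigma^2I+\diag(u)^2$ with $u\in\R^d$, and set
\[
x=(\mu,B,u),\qquad C=[B,\diag(u)],\qquad f(x)=\KL(q_\lambda\|\pi)+\tau\mathcal I(\lambda).
\]
Thus $f\ge0$, and $f$ equals $-\LB_\tau$ up to a constant.

\medskip
\noindent\textbf{Algorithm 1 (Damped factor VB).} The inputs are $x_0$, a learning rate $\gamma$, a noise level $\varsigma$, a batch parameter $n_*$ and a horizon $T$. For $t=0,\dots,T-1$:
\begin{enumerate}
\item Draw $n_t=\lceil n_*(1+|\nabla V(\mu_t)|^2+\|C_t\|_F^2)\rceil$ independent standard normal vectors $(\zeta,\zeta')\in\R^{p+d}\times\R^d$.
\item Form $\widehat{\nabla f}(x_t)$ by averaging $\nabla_xV(\mu+C\zeta+\sigma\zeta')$ at $x=x_t$ over these draws, and adding the exact gradient of $-\frac{1-\tau}2\log\det\Sigma-\tau\log\det D$.
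\item Set $x_{t+1}=x_t-\gamma\big(\widehat{\nabla f}(x_t)+\varsigma g_t\big)$, where $g_t$ is a fresh standard normal vector.
\end{enumerate}
The step is the usual additive retraction for a quotient manifold with the Euclidean metric. By the Woodbury identity, $\mathcal O(dp)$ memory suffices.

\section{Optimality and convergence analysis}\label{sec:analysis}
Throughout, $r\ge1$ is the benchmark number of factors, $\tau\in(0,1/2]$, $\kappa\ge1$ and
\[
R=r/\tau^2 .
\]

\begin{deff}
A point $\lambda\in\M_p$ is \emph{second-order stationary} if $\nabla\LB_\tau(\lambda)=0$ and $\nabla^2\LB_\tau(\lambda)\preceq0$.
\end{deff}

Every local maximizer has this property. The definition does not depend on the choice of a Riemannian metric.

\begin{thm}\label{thm:main}
Let $V$ be $\kappa$-conditioned, and suppose that
\begin{equation}\label{eq:cond}
d\ \ge\ p\ \ge\ \max\big\{10^4R,\ 10^2R^{1/3}(\log\kappa)^{2/3}\big\}.
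\end{equation}
Then every second-order stationary point $\lambda\in\M_p$ satisfies
\begin{equation}\label{eq:dom}
\LB_\tau(\lambda)\ \ge\ \sup_{\lambda'\in\M_r}\LB_\tau(\lambda').
\end{equation}
If, in addition, \eqref{eq:K} holds after some rescaling of the individual coordinates, then
\begin{equation}\label{eq:oracle}
\KL(q_\lambda\|\pi)\ \le\ \inf_{\lambda'\in\M_r}\KL(q_{\lambda'}\|\pi)+\frac{r\tau}2\Big(1+\log\Big(1+\frac K\tau\Big)\Big).
\end{equation}
\end{thm}

Both terms in \eqref{eq:cond} are needed for \eqref{eq:dom} to hold in all dimensions.

\begin{thm}\label{thm:lower}
Suppose that
\[
1\le p<\max\big\{R,\ \tfrac15R^{1/3}(\log\kappa)^{2/3}\big\}.
\]
Then there are a dimension $d>p$, a $\kappa$-conditioned potential on $\R^d$ and a local maximizer $\lambda\in\M_p$ of $\LB_\tau$, with $B$ of full rank, for which \eqref{eq:dom} fails. If $p<R$, the posterior can be taken to be Gaussian.
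\end{thm}

\begin{thm}\label{thm:alg}
Let $V$ be $\kappa$-conditioned, and assume \eqref{eq:K} and \eqref{eq:cond}. Let $\epsilon,\alpha\in(0,1)$, and let $x_0$ be any point with $f(x_0)\le f_0$. The inputs $\gamma,\varsigma,n_*,T$ of Algorithm 1 can be chosen as functions of $d,p,K,\tau,\epsilon,\alpha,f_0$ so that the following hold.
\begin{itemize}
\item With probability at least $1-\alpha$, some iterate $x_t$, $t\le T$, satisfies \eqref{eq:oracle} with $\epsilon$ added to the right-hand side.
\item Both $T$ and the expected number of evaluations of $\nabla V$ are bounded by a polynomial in $d,K,1/\tau,1/\epsilon,1/\alpha$ and $f_0$.
\end{itemize}
\end{thm}

Theorems \ref{thm:main} and \ref{thm:alg} rest on one inequality. Let $\ph(x)=x-1-\log x$. For $n>0$, define $m_\kappa(n)\ge1$ and $\psi_\kappa(n)$ by
\begin{equation}\label{eq:psi}
\ph\big(m_\kappa(n)\big)=\frac{2\log\kappa}{n},\qquad \psi_\kappa(n)=\frac{n}{4m_\kappa(n)^2}.
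\end{equation}

\begin{lm}\label{lem:tangent}
Let $F$ be given by \eqref{eq:F} with a $\kappa$-conditioned $U$. Let $p\le d$ and $\psi_\kappa(p)\ge402R$. Suppose that $\lambda\in\M_p$ satisfies $\nabla_\mu F=0$, $\nabla_BF=0$ and
\begin{equation}\label{eq:tilt}
\frac{d^2}{dt^2}F(\mu,B+tva^\top,D)\Big|_{t=0}\ge0\quad\text{for all $a\in\R^p$ and all $v$ with }B^\top D^{-2}v=0 .
\end{equation}
Then, for every $\lambda'=(\mu',B',D')\in\M_r$,
\[
F(\lambda')\ \ge\ F(\lambda)+\sum_{i=1}^d\frac{\partial F}{\partial D_{ii}}(\lambda)\,(D'_{ii}-D_{ii}).
\]
\end{lm}

In words, once the mean and the loadings are locally optimal, the tangent plane in $D$ lies below all $r$-factor values, as it would for a convex function. The proof has two ingredients. First, if some direction lacks variance, then the fitted factors must be strong on average. Gaussian concentration across the factors makes the cost of non-Gaussianity in this step only logarithmic in $\kappa$. Second, an $r$-factor competitor must either drop most of these factors or imitate them with its diagonal, and damping puts a price on imitation.

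\section{Applications}\label{sec:app}
\subsection{Logistic regression}
Consider logistic regression with design matrix $X$ and prior $N(0,s^2I)$. After rescaling, \eqref{eq:K} holds with $K=1+s^2\|X\|^2/4$, and we may take $\kappa=K$. Given $\epsilon\in(0,1]$, let $\ell=\log(eK/\epsilon)$ and $\tau=\epsilon/(2\ell)$. Then $R\ge\log\kappa$ and $1+\log(1+K/\tau)\le4\ell$. By Theorem \ref{thm:main}, if
\[
d\ge p\ge4\cdot10^4\,r\,\epsilon^{-2}\log^2(eK/\epsilon),
\]
then every second-order stationary point has KL divergence at most the best $r$-factor value plus $\epsilon r$. The sample size and the number of covariates affect the required number of factors only through $\log K$. The same statement holds for any model satisfying \eqref{eq:K}.

\subsection{Learned blocks}
In hierarchical models it is natural to let $D$ be positive definite and block diagonal, with one learned block for each group of parameters. Inequality \eqref{eq:dom} holds for this family under the same condition \eqref{eq:cond}, whatever the block sizes. The competitors have arbitrary blocks on the same partition. This is verified in the proof of Theorem \ref{thm:main}.

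\section{Conclusion}\label{sec:concl}
For smooth, strongly log-concave posteriors, damping and overparameterization together make every local optimum of factor VB competitive with the best approximation that uses fewer factors, with the diagonal fully learned. We determined the required number of factors up to a universal constant.

The results have several limits. The constants in \eqref{eq:cond} are large and have not been optimized, so they describe scaling and are not a tuning rule. Sharpness is proved for \eqref{eq:dom}, and not for the excess in \eqref{eq:oracle}. Theorem \ref{thm:main} applies to any method that reaches a second-order stationary point, but Theorem \ref{thm:alg} does not analyze the natural gradient or momentum.

\appendix
\section*{Appendix}
\setcounter{section}{1}\setcounter{equation}{0}\setcounter{lm}{0}

\subsection*{Preliminaries}
We use operator monotonicity of the square root, the interlacing theorems of Cauchy and Weyl, and the following standard facts (Bhatia, 1997; Stewart and Sun, 1990).
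\begin{itemize}
\item[(M1)] $\tr(XY)$ is at most the sum of the products of the similarly ordered singular values of $X$ and $Y$. For symmetric $X,Y$, it is at least the sum of the products of their oppositely ordered eigenvalues.
\item[(M2)] (Gelfand--Naimark) For invertible $X,Y$ and similarly ordered singular values, the vector $(\log\sigma_i(XY)-\log\sigma_i(X))_i$ is majorized by $(\log\sigma_i(Y))_i$. In particular, the product of the $k$ smallest singular values is supermultiplicative.
\item[(M3)] If $P,Q$ are orthogonal projections of equal rank, the nonzero singular values of $Q-P$ are those of $P(I-Q)$, each repeated twice.
\end{itemize}

Let $\ph_-(x)=\ph(\min\{x,1\})$. Suppose that $X\succ0$ and that $X'-X\succeq0$ has rank at most $r$. Let $a_i$ and $a_i'$ be the eigenvalues of $X^{1/2}$ and $X'^{1/2}$ in increasing order. Then $a_i\le a_i'$ for all $i$, and $a_i'\le a_{i+r}$ for $i\le d-r$. Since $\ph_-$ is nonincreasing and $\ph-\ph_-$ is nondecreasing,
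\begin{equation}\label{eq:inter}
\sum_i\ph(a_i')\ge\sum_i\ph(a_i)-\sum_{i\le r}\ph_-(a_i).
\end{equation}

For $s\in(0,1]$ and $x>0$ we have
\begin{equation}\label{eq:price}
\ph(sx)+\rho\ph(x)\ge\tau\ph(s).
\end{equation}
Indeed, the left side is smallest at $x=(1+\rho)/(s+\rho)$, where it equals
\[
-\log s+\frac{\log\big(1-(1-\tau)(1-s)\big)}{1-\tau}=\sum_{k\ge2}\frac{(1-s)^k}{k}\big(1-(1-\tau)^{k-1}\big).
\]

For $\kappa>1$, differentiating \eqref{eq:psi} gives $\psi_\kappa'=\frac1{4m^2}\big(1+\frac{2\ph(m)}{m-1}\big)\in(0,\frac34]$, where $m=m_\kappa(n)$. Also $\psi_1(n)=n/4$. Hence
\begin{equation}\label{eq:lip}
\psi_\kappa(n-k)\ge\psi_\kappa(n)-k\qquad(0\le k<n).
\end{equation}
Finally, \eqref{eq:cond} implies
\begin{equation}\label{eq:slack}
\psi_\kappa(p)\ge\psi_{2\kappa}(p)\ge402R .
\end{equation}
To see this, use $\ph(m)\ge\frac23m-\log3$ and $p\ge10^4$ to get
\[
m_{2\kappa}(p)\le\tfrac32\log3+\frac{3\log(2\kappa)}p\le2+\frac{3\log\kappa}p\le0.023\sqrt{p/R}.
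\]

\subsection*{Proof of Lemma \ref{lem:tangent}}
\paragraph{Step 1: normalization.}
The hypotheses and the conclusion are invariant under $\theta\mapsto D^{-1}\theta$ and under rotation of the columns of $B$. We may therefore assume that $D=I$ and that $B$ has columns $\sqrt{\beta_j}\,w_j$, with orthonormal $w_j$ and $\beta_1\ge\dots\ge\beta_p\ge0$. The matrix $S=\Sigma^{-1/2}$ has eigenvalues $s_1\le\dots\le s_d$, where $s_j=(1+\beta_j)^{-1/2}$ for $j\le p$ and $s_j=1$ for $j>p$.

Let $\Pi$ be the orthogonal projection onto the range of $B$, and put
\[
Q=I-\Pi,\qquad H=\E_{q_\lambda}\nabla^2U,\qquad G=H-\Sigma^{-1}.
\]
Gaussian integration by parts gives $\nabla_\mu F=\E_{q_\lambda}\nabla U$, $\nabla_BF=GB$ and $\partial F/\partial D_{ii}=G_{ii}-\rho$. Hence $G=QGQ$. Note also that $SQ=Q$.

Let $h\in(0,1]$ be the smaller of $1$ and $\min\{v^\top Hv: Qv=v,\ |v|=1\}$, with $h=1$ if $Q=0$. Put $\eta=1-h$. Then
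\begin{equation}\label{eq:A}
G\succeq-\eta Q,\qquad A:=H\Sigma^{1/2}=S+G\succeq hS .
\end{equation}

Fix a competitor, with covariance $\Sigma'=B'B'^\top+D'^2$. In the rest of the proof $D'$ may be \emph{any} symmetric positive definite matrix; its eigenvalues are $x_1\ge\dots\ge x_d$. We will show that
\begin{equation}\label{eq:Delta}
\Delta:=F(\lambda')-F(\lambda)-\tr\big((G-\rho I)(D'-I)\big)\ge0 .
\end{equation}

\paragraph{Step 2: the fitted factors are strong.}
We claim that, for every nonempty $J\subset\{1,\dots,p\}$,
\begin{equation}\label{eq:strong}
\sum_{j\in J}\ph(s_j)\ge\psi_\kappa(|J|)\,\ph(h).
\end{equation}
This is trivial if $h=1$. Otherwise, take a unit vector $v$ with $Qv=v$ and $v^\top Hv=h$. Adding $tv$ to column $j$ of $B$ adds $tz_jv$ to $\theta$ in \eqref{eq:latent}, and replaces $\beta_j$ by $\beta_j+t^2$ in $\det\Sigma$. So \eqref{eq:tilt} gives
\begin{equation}\label{eq:second}
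\E\big[z_j^2\,v^\top\nabla^2U(\theta)v\big]\ge s_j^2 .
\end{equation}
Let $\xi_j=w_j^\top S(\theta-\mu)$. These variables are independent standard normals under $q_\lambda$, and $\E[z_j^2\mid\theta]=s_j^2(1+\beta_j\xi_j^2)$. Let $\nu$ be the probability measure with density $v^\top\nabla^2U\,v/h$ with respect to $q_\lambda$. This density is at most $\kappa$. With $m_j=\max\{1,\E_\nu\xi_j^2\}$, inequality \eqref{eq:second} yields
\[
1/h\le1+\beta_jm_j\le(1+\beta_j)^{m_j}=s_j^{-2m_j}.
\]
For $u>0$, the function $\ph(e^{-u})$ increases, while $\ph(e^{-u})/u^2=\int_0^1(1-t)e^{-tu}\,dt$ decreases. Therefore
\begin{equation}\label{eq:onefactor}
\ph(h)\le4m_j^2\,\ph(s_j).
\end{equation}
Put $t_j=(1-1/m_j)/2$, which vanishes when $m_j=1$. By Jensen's inequality and the bound on the density of $\nu$,
\[
\frac12\sum_{j\in J}(m_j-1)=\E_\nu\sum_{j\in J}t_j\xi_j^2\le\log\Big(\kappa\,\E_{q_\lambda}e^{\sum_{j\in J}t_j\xi_j^2}\Big)=\log\kappa+\frac12\sum_{j\in J}\log m_j .
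\]
Thus $\sum_{j\in J}\ph(m_j)\le2\log\kappa$. By convexity of $\ph$, the average of the $m_j$ over $J$ is at most $m_\kappa(|J|)$. By convexity of $m\mapsto m^{-2}$, we get $\sum_{j\in J}m_j^{-2}\ge|J|/m_\kappa(|J|)^2$. Together with \eqref{eq:onefactor}, this proves \eqref{eq:strong}.

\paragraph{Step 3: reduction to matrices.}
Let $L$ be any square matrix with $LL^\top=\Sigma'$. For $\xi\sim N(0,I)$, apply the tangent inequality of the convex function $U$ at $\mu+\Sigma^{1/2}\xi$ to the point $\mu'+L\xi$. Since $\E\nabla U=0$ and $\E[\nabla U\,\xi^\top]=A$, we obtain
\[
\E_{q_{\lambda'}}U-\E_{q_\lambda}U\ge\tr(AL)-d-\tr G .
\]
Consequently
\begin{equation}\label{eq:master}
\Delta\ge\tr(AL)-\tr(GD')-d-\tfrac12\log\det(S\Sigma'S)+\rho\tr\ph(D').
\end{equation}
We choose $L$ differently according to the size of $\eta$. Note that $d\ge p\ge4\psi_\kappa(p)>2r$.

\paragraph{Step 4: the case $\eta>1/10$.}
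By the polar decomposition, we can choose $L$ with $\tr(AL)=\tr(A\Sigma'A)^{1/2}$. Let $a_1\le\dots\le a_d$ be the singular values of $AD'$. Apply \eqref{eq:inter} to $AD'^2A$ and $A\Sigma'A$, and use $\sum_ia_i\ge\tr(AD')=\tr(SD')+\tr(GD')$. Then \eqref{eq:master} gives
\[
\Delta\ge\tr(SD')-d-\log\det(SD')+\rho\tr\ph(D')-\sum_{i\le r}\ph_-(a_i).
\]
By (M1), $\tr(SD')\ge\sum_is_ix_i$. Also $\ph_-(a)\le\log_+(1/a)$. Apply (M2) to those $a_i$, $i\le r$, that are less than one. Since $A\succeq hS$, this gives
\[
\sum_{i\le r}\ph_-(a_i)\le r\log\frac1h+\sum_{i\le r}\log\frac1{s_i}+\sum_{i>d-r}\log_+\frac1{x_i}.
\]
Hence
\[
\Delta\ge\sum_{i=1}^d\big[\ph(s_ix_i)+\rho\ph(x_i)\big]-\sum_{i\le r}\log\frac1{s_i}-\sum_{i>d-r}\log_+\frac1{x_i}-r\log\frac1h .
\]
We bound the total contribution of each index.
\begin{itemize}
\item For $i\le r$, it is at least $\rho x_i-(1+\rho)(1+\log x_i)\ge-(1+\rho)\log(1+1/\rho)\ge-1/\tau$.
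\item For $i>d-r$, it is at least $-1$, because $s_i\le1$.
\item For every other $i$, it is at least $\tau\ph(s_i)\ge0$, by \eqref{eq:price}.
\end{itemize}
Using \eqref{eq:strong} with $J=\{r+1,\dots,p-r\}$, we find
\[
\Delta\ge\tau\psi_\kappa(p-2r)\ph(h)-r\big(\log(1/h)+1+1/\tau\big).
\]
Here $\ph(h)\ge\eta^2/2>1/200$ and $\log(1/h)\le\ph(h)+1$. The last bracket is therefore at most $\ph(h)+2/\tau\le401\ph(h)/\tau$. By \eqref{eq:lip}, $\psi_\kappa(p-2r)\ge401R$. So $\Delta\ge0$.

\paragraph{Step 5: the case $\eta\le1/10$.}
Let $Y=(S\Sigma'S)^{1/2}$, with eigenvalues $y_1\ge\dots\ge y_d$, and take $L=\Sigma^{1/2}Y$. Then \eqref{eq:master} reads
\[
\Delta\ge\mathcal E+\tr\big(G(Y-D')\big),\qquad \mathcal E:=\tr\ph(Y)+\rho\tr\ph(D').
\]
Since $S\preceq I$, we have $Y^2\succeq SD'^2S\succeq(SD'S)^2$. Thus $Y\succeq SD'S$, and so $Q(Y-D')Q\succeq0$. By \eqref{eq:A} and $G=QGQ$,
\begin{equation}\label{eq:ER}
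\Delta\ge\mathcal E-\eta\mathcal R,\qquad\mathcal R:=\tr\big(Q(Y-D')\big).
\end{equation}

\emph{A lower bound on $\mathcal E$.} Let $b_1\le\dots\le b_d$ be the singular values of $SD'$. By \eqref{eq:inter}, $\tr\ph(Y)\ge\sum_{i>r}\ph(b_i)$. By (M2) and convexity of $u\mapsto\ph(e^u)$, we have $\tr\ph(D')\ge\sum_i\ph(b_i/s_i)$. Now \eqref{eq:price} and \eqref{eq:strong} give
\begin{equation}\label{eq:Elow}
\mathcal E\ge\tau\sum_{i>r}\ph(s_i)\ge\tau\psi_\kappa(p-r)\ph(h).
\end{equation}

\emph{An upper bound on $\mathcal R$.} If $Q=0$, then $\mathcal R=0$ and we are done. Otherwise let $k=\min\{r,\operatorname{rank}Q\}$. We claim that
\begin{equation}\label{eq:Rup}
\mathcal R\le2\sum_i\min\{|y_i-1|,|y_i-1|^2\}+\sum_{i\le k}(y_i-1)+\sum_{i>d-k}(1-x_i).
\end{equation}
Let the columns of $N$ be an orthonormal basis of the range of $Q$. For $X\succ0$, put $[X]=(N^\top X^{-2}N)^{-1/2}$, and let $P_X$ be the orthogonal projection onto the range of $X^{-1}N$. The formula for a projection gives
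\begin{equation}\label{eq:short}
XP_XX=N[X]^2N^\top .
\end{equation}
Split $\mathcal R$ as
\[
\mathcal R=\big(\tr(QY)-\tr[Y]\big)+\big(\tr[Y]-\tr[D']\big)+\big(\tr[D']-\tr(QD')\big).
\]

The third term is nonpositive. Indeed, \eqref{eq:short} gives $N[D']^2N^\top\preceq D'^2$, and hence $N[D']N^\top\preceq D'$.

For the second term, $SN=N$ implies $[Y]^2=(N^\top\Sigma'^{-1}N)^{-1}$. So $[Y]^2-[D']^2$ is positive semidefinite of rank at most $k$. By Weyl interlacing, $\tr[Y]-\tr[D']$ is at most the sum of the $k$ largest eigenvalues of $[Y]$ minus the sum of the $k$ smallest eigenvalues of $[D']$. By Cauchy interlacing, applied to $Y^{-2}$ and $D'^{-2}$, this is at most $\sum_{i\le k}y_i-\sum_{i>d-k}x_i$.

For the first term, write $P=P_Y$. By \eqref{eq:short}, $\tr[Y]$ is the sum of the singular values of $PY$, so it is at least $\tr(PY)$. As $P$ and $Q$ have equal rank, the first term is at most $\tr\big((Q-P)(Y-I)\big)$. Equation \eqref{eq:short} also gives $PY\Pi=0$, so that $P\Pi=P(I-Y)\Pi$. Let $\delta_1\ge\delta_2\ge\cdots$ be the numbers $|y_i-1|$ in decreasing order, followed by zeros. The $i$th largest singular value of $P\Pi$ is then at most $\min\{1,\delta_i\}$. By (M3) and (M1),
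\[
\tr\big((Q-P)(Y-I)\big)\le\sum_i\min\{1,\delta_i\}(\delta_{2i-1}+\delta_{2i})\le2\sum_i\min\{\delta_i,\delta_i^2\}.
\]
This proves \eqref{eq:Rup}.

\emph{Conclusion.} For $x,y>0$ and $0\le\eta\le1/10$,
\begin{gather*}
\min\{|y-1|,|y-1|^2\}\le\tfrac{10}3\ph(y),\\
\eta(y-1)\le\tfrac16\ph(y)+6\eta^2,\qquad \eta(1-x)\le\tfrac\rho2\ph(x)+\eta^2/\rho .
\end{gather*}
The first inequality holds because $\ph(y)/(y-1)^2$ decreases on $(0,2]$, $\ph(y)/(y-1)$ increases on $[2,\infty)$, and $\ph(2)>0.3$. The second follows from $\sup_y\{u(y-1)-\ph(y)\}=\ph(1-u)\le u^2$ for $0\le u\le0.6$. The third follows from $\ph(x)\ge(1-x)^2/2$ for $x\le1$.

Inserting these in \eqref{eq:Rup} gives $\eta\mathcal R\le\frac56\mathcal E+r\eta^2(6+1/\rho)$. Moreover $6+1/\rho\le3.5/\tau$ and $\eta^2\le2\ph(h)$. By \eqref{eq:ER} and \eqref{eq:Elow},
\[
\Delta\ge\Big(\frac\tau6\,\psi_\kappa(p-r)-\frac{7r}\tau\Big)\ph(h)\ge0,
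\]
since $\psi_\kappa(p-r)\ge42R$. \qed

\subsection*{Proof of Theorem \ref{thm:main}}
A second-order stationary point satisfies the hypotheses of Lemma \ref{lem:tangent}, by \eqref{eq:slack}. Its derivatives in $D$ vanish, so \eqref{eq:dom} follows.

The same argument covers learned blocks. The change of variables $\theta\mapsto D^{-1}\theta$ maps the block family diffeomorphically onto itself, with $D'$ replaced by $(D^{-1}D'^2D^{-1})^{1/2}$. At $D=I$, stationarity says that the diagonal blocks of $G-\rho I$ vanish. So the trace in \eqref{eq:Delta} is zero.

To prove \eqref{eq:oracle}, we may assume \eqref{eq:K}, since rescaling the coordinates preserves the factor family, the KL divergence and $\mathcal I$. For $t\in[0,\tau]$, let
\[
k(t)=\inf_{\lambda'\in\M_r}\big\{\KL(q_{\lambda'}\|\pi)+t\,\mathcal I(\lambda')\big\}.
\]
By \eqref{eq:dom}, $\KL(q_\lambda\|\pi)\le k(\tau)$. As an infimum of nondecreasing affine functions, $k$ is concave, nondecreasing and upper semicontinuous. It is therefore continuous on $[0,\tau]$.

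For $t>0$, the objective is $\E V-\frac{1-t}2\log\det\Sigma-t\log\det D$ up to a constant. It has compact sublevel sets, because $\E V$ grows quadratically in the parameters and the last term diverges as any $D_{ii}\to0$. Let $\lambda_t=(\mu,B,D)$ be a minimizer, and let $H_V=\E_{q_{\lambda_t}}\nabla^2V$. Stationarity gives
\[
H_VB=(1-t)\Sigma^{-1}B,\qquad (H_V)_{ii}=(1-t)(\Sigma^{-1})_{ii}+t/D_{ii}^2 .
\]
Since $I\preceq H_V\preceq KI$, $B^\top\Sigma^{-1}B\preceq I$ and $\Sigma^{-1}\preceq D^{-2}$, it follows that
\begin{equation}\label{eq:bounded}
B^\top B\preceq I,\qquad t/K\le D_{ii}^2\le1 .
\end{equation}
Hence $\mathcal I(\lambda_t)\le\frac r2\log(1+K/t)$. This number $\mathcal I(\lambda_t)$ is a supergradient of $k$ at $t$, so
\[
k(\tau)-k(0)\le\frac r2\int_0^\tau\log\Big(1+\frac Kt\Big)dt\le\frac{r\tau}2\Big(1+\log\Big(1+\frac K\tau\Big)\Big).
\]
This proves \eqref{eq:oracle}. \qed

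\subsection*{Proof of Lemma \ref{lem:trap}}
Take $\beta>0$ and $0<\eta<\beta/(1+\beta)$. Let $\mu=0$, $D=I$ and $B=\sqrt\beta\,(I_p,0)^\top$, and let $S=\Sigma^{-1/2}$. Let $G$ be zero except for $G_{p+1,p+2}=G_{p+2,p+1}=\eta$. Put $H=\Sigma^{-1}+G$ and $\pi=N(0,H^{-1})$.

The matrix $H^{-1}$ is diagonal apart from its last $2\times2$ block. That block is $\frac1{1+\eta}I+\frac\eta{1-\eta^2}vv^\top$ with $v=(1,-1)^\top$. So $\pi$ is a one-factor Gaussian. For $\lambda'\in\M_p$,
\[
2\big(\LB(\lambda)-\LB(\lambda')\big)=\mu'^\top H\mu'+\tr\ph(S\Sigma'S)+\tr(B'^\top GB').
\]
Let $B_1'$ and $B_2'$ be the first $p$ rows and the last two rows of $B'$. As $\lambda'\to\lambda$,
\[
\tr\ph(S\Sigma'S)=\big(\tfrac12+o(1)\big)\|S\Sigma'S-I\|_F^2\ge\frac{1-o(1)}{1+\beta}\|B_1'B_2'^\top\|_F^2\ge\Big(\frac\beta{1+\beta}-o(1)\Big)\|B_2'\|_F^2 .
\]
Also $\tr(B'^\top GB')\ge-\eta\|B_2'\|_F^2$. So $\lambda$ is a local maximizer. Its divergence is $-\frac12\log(1-\eta^2)$, which is arbitrarily large when $\beta$ is large and $\eta$ is near one. \qed

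\subsection*{Proof of Theorem \ref{thm:lower}}
Put $c=\sqrt{p/r}$ and $m_0=\tau c=\sqrt{p/R}$.

\paragraph{Step 1: a core potential.}
We construct a $C^2$ function $U_0(x,y)$ on $\R^p\times\R^r$, even in each coordinate, with the following properties. Unless stated otherwise, expectations are under $N(0,I)$.
\begin{itemize}
\item[(a)] $\frac12I\preceq\nabla^2U_0\preceq K_0I$ and $\E\nabla^2U_0=I$. Either $U_0$ is quadratic, or $4K_0\le\kappa$.
\item[(b)] $M:=\E[x_j^2\,\partial_{y_k}^2U_0]$ does not depend on $j,k$, and $M>m_0$.
\item[(c)] The mean of $U_0$ under $N\big(0,\diag((1-u)I_p,(1+cu)I_r)\big)$ is affine in $u\in[0,1)$.
\end{itemize}
If $p<R$, take $U_0=\frac12(|x|^2+|y|^2)$ and $K_0=1$. Then $M=1>m_0$.

Otherwise $m_0\ge1$ and $c\ge2$, and the hypothesis gives $\log\kappa\ge11pm_0$. Let $\omega_1$ and $\omega_2$ be independent and uniform on the unit spheres of $\R^p$ and $\R^r$. Define the random unit vector $\omega=(\sqrt c\,\omega_1,\omega_2)/\sqrt{1+c}$. Put $t_0=2\sqrt{pm_0}$, and let $g$ be an even function with
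\[
g''(t)=K_1\min\{1,(|t|-t_0)_+\}.
\]
Here $K_1$ is chosen so that $\E g''(\zeta)=(1+c)r/2$ for $\zeta\sim N(0,1)$. Set
\[
U_0(x,y)=\E_\omega\,g\big(\omega^\top(x,y)\big)+\tfrac12\Big(1-\frac1{2c}\Big)|x|^2+\tfrac14|y|^2 .
\]
The first term is convex, and its mean Hessian is $\frac{(1+c)r}2\E\omega\omega^\top=\diag(\frac1{2c}I_p,\frac12I_r)$. This gives the first part of (a), with $K_0=1+K_1$. Since $t_0\ge2$, we have $\Pr(|\zeta|\ge t_0+1)\ge\frac12e^{-2t_0^2}$. Since also $(1+c)r/2\le p$, we get $K_1\le2pe^{8pm_0}$. Thus $4K_0\le12pe^{8pm_0}\le e^{11pm_0}\le\kappa$.

For (b), conditioning on $\omega$ and on $\omega^\top(x,y)$ gives
\[
M-1=\frac{c}{(1+c)^2pr}\,\E\big[(\zeta^2-1)g''(\zeta)\big]\ge\frac{c\,(t_0^2-1)}{2(1+c)p}\ge m_0-\frac1{4p}.
\]
For (c), observe that $\omega^\top(x,y)$ has variance one, given $\omega$, for every $u$.

\paragraph{Step 2: embedding.}
Fix $m_1\in(m_0,M)$ and a small $\beta>0$. Put $b=\beta/(1+\beta)$ and $\eta=m_1b$, and assume that $\eta\le1/4$ and $cb\le1/2$. Split $\R^d$, $d=(p+r)n$, into $p+r$ blocks of size $n\ge2$. Within a block, let $e$ be the first coordinate vector and $\mathbf 1$ the vector of ones. Define a block diagonal matrix $G$ as follows.
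\begin{itemize}
\item On each of the first $p$ blocks, $G=\rho\mathbf 1\mathbf 1^\top$. Let the columns of $W\in\R^{d\times p}$ be the unit vectors proportional to $e-\mathbf 1/n$ in these blocks.
\item On each of the last $r$ blocks, $G=aa^\top-\eta ee^\top$, where $a=(\sqrt{\rho+\eta},\sqrt\rho,\dots,\sqrt\rho)^\top$. Let the columns of $E\in\R^{d\times r}$ be the vectors $e$ of these blocks.
\end{itemize}
Let $\lambda=(0,\sqrt\beta\,W,I)$ and $S=\Sigma^{-1/2}$. Then $GB=0$, and $G_{ii}=\rho$ for all $i$.

Write $\xi=S\theta$ in orthonormal coordinates $(x,y,\xi_\perp)$, with $x=W^\top\xi$ and $y=E^\top\xi$. Set
\[
U_1(\theta)=U_0(x,y)+\tfrac12|\xi_\perp|^2,\qquad U=U_1+\tfrac12\theta^\top G\theta,\qquad V=(1-\tau)U .
\]
We have $G_+:=G+\eta EE^\top\succeq0$ and $EE^\top\preceq S^2$. So $H_0=\frac14S^2+G_+$ satisfies $H_0\preceq\nabla^2U\preceq4K_0H_0$. By (a), $V$ is $\kappa$-conditioned; in the quadratic case it is $1$-conditioned.

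Let $F_1=\E U_1-\frac12\log\det\Sigma$, viewed as a function of the mean and the covariance. For $\lambda'$ with any number of factors,
\begin{equation}\label{eq:exact}
2\big(F(\lambda')-F(\lambda)\big)=2\big(F_1(\lambda')-F_1(\lambda)\big)+\mu'^\top G\mu'+\tr(B'^\top GB')+\rho\tr\ph(D'^2).
\end{equation}

\paragraph{Step 3: $\lambda$ is a local minimizer of $F$.}
By evenness and (a), $F_1$ is stationary at $(0,\Sigma)$ among all Gaussians. Put $v=S\mu'$ and $Z=S\Sigma'S-I$. In these variables the Hessian of $F_1$ is the positive definite form
\[
\mathcal Q(v,Z)=\E\big[(v+Z\xi/2)^\top\nabla_\xi^2U_1\,(v+Z\xi/2)\big]+\tfrac14\|Z\|_F^2 .
\]
This form is invariant under a sign change of any coordinate of $(x,y,\xi_\perp)$. So, in these coordinates, it has no cross term involving an entry of $v$ or an off-diagonal entry of $Z$. Integration by parts gives
\[
\E[(y_k^2-1)\partial_{x_j}^2U_0]=\E[x_jy_k\,\partial_{x_j}\partial_{y_k}U_0]=\E[(x_j^2-1)\partial_{y_k}^2U_0]=M-1 .
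\]
The coefficient of $Z_{x_jy_k}^2$ is therefore $\frac14(4M-2)+\frac12=M$. Hence $\mathcal Q\ge|v|^2+M\|W^\top ZE\|_F^2$.

Since $W$ and $E$ have disjoint supports, $W^\top ZE=(1+\beta)^{-1/2}W^\top B'B'^\top E$. As $\lambda'\to\lambda$ in $\M_p$, we have $W^\top B'\to\sqrt\beta\,I$, and so
\[
2\big(F_1(\lambda')-F_1(\lambda)\big)\ge(1-o(1))\big(|v|^2+Mb\,\|B'^\top E\|_F^2\big).
\]
The remaining terms in \eqref{eq:exact} sum to at least $-\eta|v|^2-\eta\|B'^\top E\|_F^2$. Because $\eta<\min\{1,Mb\}$, the point $\lambda$ is a local minimizer of $F$.

\paragraph{Step 4: a better point with $r$ factors.}
Take $\mu'=0$. Let $D'^2$ equal $I+(1-\tau)\beta ee^\top$ on each of the first $p$ blocks, and $I-(1-\tau)cb\,ee^\top$ on each of the last $r$ blocks. Give $B'$ one column in each of the last $r$ blocks, of squared length $cb$, along the projection of $e$ onto $a^\perp$.

As $n\to\infty$, the directions of these columns, and the columns of $W$, approach the vectors $e$ of their blocks. Thus $Z$ differs from $-\tau b\,WW^\top+c\tau b\,EE^\top$ by a matrix of bounded rank whose norm tends to zero. Near these matrices, the gradient of $F_1$ in $Z$ is bounded in operator norm, uniformly in $n$. By (a) and (c), $2(F_1(\lambda')-F_1(\lambda))$ therefore tends to $p\ph(1-\tau b)+r\ph(1+c\tau b)$. So \eqref{eq:exact} tends to
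\[
p\big[\ph(1-\tau b)+\rho\ph(1+(1-\tau)\beta)\big]+r\big[\ph(1+c\tau b)+\rho\ph(1-(1-\tau)cb)-\eta cb\big].
\]
Since $\tau^2+\rho(1-\tau)^2=\tau$, as $\beta\to0$ this equals
\[
b^2\Big(\frac\tau2(p+rc^2)-rcm_1\Big)+o(b^2)=b^2\sqrt{pr}\,(m_0-m_1)+o(b^2).
\]
Choosing $\beta$ small and then $n$ large gives $F(\lambda')<F(\lambda)$. \qed

\subsection*{Proof of Theorem \ref{thm:alg}}
We use the following consequence of the analysis of perturbed gradient descent by Jin et al.\ (2021). Let $f\ge0$ have an $\ell_1$-Lipschitz gradient and an $\ell_2$-Lipschitz Hessian on a Euclidean space, with $\ell_1,\ell_2\ge1$. Let $f(x_0)\le f_0$, $0<\varepsilon\le\min\{1,\ell_1^2/\ell_2\}$ and $\alpha\in(0,1)$. Then there are $\gamma\le1/\ell_1$, $\varsigma>0$ and $T$ such that, with probability at least $1-\alpha/2$, the iteration
\begin{equation}\label{eq:pgd}
x_{t+1}=x_t-\gamma\big(\nabla f(x_t)+\varsigma g_t\big)
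\end{equation}
visits within $T$ steps a point with $|\nabla f|\le\varepsilon$ and $\nabla^2f\succeq-\sqrt{\ell_2\varepsilon}\,I$. These inputs depend only on the dimension and on $\ell_1,\ell_2,f_0,1/\varepsilon,1/\alpha$, and $T$, $\varsigma$ and $1/\varsigma$ are polynomially bounded in those quantities.

We may assume that $\kappa\le K$ and, by translation, that $V$ is minimized at the origin. Write $\mathcal O^*(a)$ for a quantity whose norm is at most $a$ times a polynomial in $d,K,1/\tau$.

\paragraph{Step 1: smoothness.}
Let $\bar V(\theta)=\E V(\theta+\sigma\zeta')$. Then $I\preceq\nabla^2\bar V\preceq KI$. Differentiating the Gaussian density shows that $\nabla^2\bar V$ is $K/\sigma$-Lipschitz. Up to a constant,
\[
f(x)=\E\bar V(\mu+C\zeta)-\frac{1-\tau}2\log\det(\sigma^2I+CC^\top)-\frac\tau2\sum_i\log(\sigma^2+u_i^2).
\]
The derivatives of the log-determinant in a direction $\dot C$ are traces of products of $\Sigma^{-1/2}C$, $\Sigma^{-1/2}\dot C$ and their transposes. These matrices have norms at most $1$ and $\|\dot C\|/\sigma$. The last sum is treated in the same way. So $f$ has global Lipschitz constants $\ell_1,\ell_2=\mathcal O^*(1)$. The matrix $G=\E\nabla^2U-\Sigma^{-1}$ is likewise $\mathcal O^*(1)$-Lipschitz in $x$.

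Strong convexity of $\bar V$ and $|\nabla\bar V(0)|\le K\sqrt d$ give
\[
x^\top\nabla f(x)\ge|x|^2-K\sqrt d\,|x|-d .
\]
Thus $|\nabla f(x)|\le1$ implies $x=\mathcal O^*(1)$.

Let $\lambda^*$ minimize $F$ over $\M_r$. Its loadings and diagonal are bounded by \eqref{eq:bounded}. Since $\E_{q_{\lambda^*}}\nabla V=0$, its mean satisfies $|\mu^*|^2\le\E_{q_{\lambda^*}}[\theta^\top\nabla V]\le K\tr\Sigma^*$. So $\lambda^*=\mathcal O^*(1)$ as well.

\paragraph{Step 2: approximate stationarity suffices.}
Suppose that $|\nabla f(x)|\le\delta^2$ and $\nabla^2f(x)\succeq-\sqrt{\ell_2}\,\delta I$, where $\delta$ is at most a sufficiently small inverse polynomial in $d,K,1/\tau$. Let $\lambda\in\M_p$ be the point given by $x$. We claim that
\begin{equation}\label{eq:robust}
F(\lambda)\le F(\lambda^*)+\mathcal O^*(\delta).
\end{equation}

We have $\partial f/\partial u_i=(1-\tau)u_i(G_{ii}-\rho/D_{ii}^2)$. At any point with $u_i=0$, this gives $\partial^2f/\partial u_i^2\le K-\tau/\sigma^2=-K$. Since the Hessian is Lipschitz, $x$ must have $|u_i|\ge1/(2\ell_2)$ for all $i$. Consequently $\partial F/\partial D_{ii}=\mathcal O^*(\delta^2)$.

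Rescale so that $D=I$, and rotate so that the columns of $B$ are orthogonal. This changes norms by polynomial factors only. Since $GB=\mathcal O^*(\delta^2)$, the direction $w_j$ of any column of length at least $\delta$ satisfies $Gw_j=\mathcal O^*(\delta)$. Set all the other columns to zero, and call the new point $\bar\lambda$. Let $\bar G$, $\bar Q$ and $\bar g=\E_{q_{\bar\lambda}}\nabla U$ be the associated quantities. By Step 1, all of
\[
F(\bar\lambda)-F(\lambda),\qquad\bar g,\qquad\bar G(I-\bar Q),\qquad\frac{\partial F}{\partial D_{ii}}(\bar\lambda)
\]
are $\mathcal O^*(\delta)$. Also $\nabla_B^2F(\bar\lambda)\succeq-\delta'I$ for some nonnegative $\delta'=\mathcal O^*(\delta)$. Define
\[
\Gamma=\bar Q\bar G\bar Q-\bar G+\delta'\bar Q=\mathcal O^*(\delta),\qquad
\tilde U(\theta)=U(\theta)-\bar g^\top(\theta-\mu)+\tfrac12(\theta-\mu)^\top\Gamma(\theta-\mu),
\]
and let $\tilde F$ be \eqref{eq:F} with potential $\tilde U$.

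At $\bar\lambda$, the gradients of $\tilde F$ in $\mu$ and $B$ vanish. Condition \eqref{eq:tilt} holds too, since the second derivative there has increased by $\delta'|v|^2|a|^2$. The matrix $H_0$ associated with $U$ is at least $\sigma^2I/\kappa$ in the present coordinates. For small $\delta$ we thus have $-H_0/3\preceq\Gamma\preceq H_0/3$, so $\tilde U$ is $2\kappa$-conditioned.

By \eqref{eq:slack}, Lemma \ref{lem:tangent} applies to $\tilde F$. The derivatives of $\tilde F$ in $D$ at $\bar\lambda$ are $\mathcal O^*(\delta)$, so the lemma gives $\tilde F(\bar\lambda)\le\tilde F(\lambda^*)+\mathcal O^*(\delta)$. Finally, $\tilde F-F=\mathcal O^*(\delta)$ at both points. This proves \eqref{eq:robust}.

In the notation of the proof of Theorem \ref{thm:main}, \eqref{eq:robust} says that $f(x)\le k(\tau)+\mathcal O^*(\delta)$. Take $\delta$ to be $\epsilon$ divided by a sufficiently large polynomial. Then $\KL(q_\lambda\|\pi)\le k(\tau)+\epsilon$, which gives \eqref{eq:oracle} with $\epsilon$ added.

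\paragraph{Step 3: Monte Carlo gradients.}
Choose $\gamma,\varsigma,T$ for \eqref{eq:pgd} with $\varepsilon=\delta^2$. One draw of the gradient in Algorithm 1 has second moment $\mathcal O^*(1+|\nabla V(\mu_t)|^2+\|C_t\|_F^2)$. So the error $e_t=\widehat{\nabla f}(x_t)-\nabla f(x_t)$ satisfies $\E[|e_t|^2\mid x_t]=\mathcal O^*(1/n_*)$.

By convexity of the KL divergence, the divergence of one transition of Algorithm 1 relative to one transition of \eqref{eq:pgd} is at most $\E[|e_t|^2\mid x_t]/(2\varsigma^2)$. By the chain rule and Pinsker's inequality, a polynomial $n_*$ makes the total variation distance between the two trajectory laws at most $\alpha/2$. With Step 2, this proves the first assertion.

It remains to bound the batch sizes. Since $\gamma\le1/\ell_1$,
\[
f(x_{t+1})\le f(x_t)+\frac\gamma2\,|e_t+\varsigma g_t|^2 .
\]
So $\E f(x_t)$ is polynomially bounded for $t\le T$. Under \eqref{eq:K}, the transport inequality $W_2^2(q,\pi)\le2\KL(q\|\pi)$ holds (Otto and Villani, 2000), and $\E_\pi|\theta|^2\le\E_\pi[\theta^\top\nabla V]=d$. Hence $|x|^2\le\E_{q_\lambda}|\theta|^2\le4f(x)+2d$. Since $n_t\le1+n_*(1+K^2|x_t|^2)$, the expected number of gradient evaluations is polynomially bounded. \qed

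\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Akaike, H. (1987). Factor analysis and AIC. \emph{Psychometrika}, 52.

Bhatia, K., Kuang, N. L., Ma, Y.-A., and Wang, Y. (2022). Statistical and computational trade-offs in variational inference: a case study in inferential model selection. arXiv:2207.11208.

Bhatia, R. (1997). \emph{Matrix Analysis}. Springer.

Challis, E. and Barber, D. (2013). Gaussian Kullback--Leibler approximate inference. \emph{Journal of Machine Learning Research}, 14.

Chen, Y., Huang, D. Z., Huang, J., Reich, S., and Stuart, A. M. (2023). Gradient flows for sampling: mean-field models, Gaussian approximations and affine invariance. arXiv:2302.11024.

Domke, J., Garrigos, G., and Gower, R. (2023). Provable convergence guarantees for black-box variational inference. \emph{NeurIPS}.

Fazel, M., Hindi, H., and Boyd, S. (2003). Log-det heuristic for matrix rank minimization with applications to Hankel and Euclidean distance matrices. \emph{American Control Conference}.

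Ha, W., Liu, H., and Barber, R. F. (2020). An equivalence between critical points for rank constraints versus low-rank factorizations. \emph{SIAM Journal on Optimization}, 30. arXiv:1812.00404.

Heywood, H. B. (1931). On finite sequences of real numbers. \emph{Proceedings of the Royal Society A}, 134.

Jin, C., Netrapalli, P., Ge, R., Kakade, S. M., and Jordan, M. I. (2021). On nonconvex optimization for machine learning: gradients, stochasticity, and saddle points. \emph{Journal of the ACM}, 68.

Ko, J., Kim, K., Kim, W. C., and Gardner, J. R. (2024). Provably scalable black-box variational inference with structured variational families. \emph{ICML}.

Lai, Z. and Chen, Y. (2026). Affine invariant convergence of Fisher--Rao gradient flows and their discretizations for Gaussian variational inference. arXiv:2612.16109.

Lambert, M., Chewi, S., Bach, F., Bonnabel, S., and Rigollet, P. (2022). Variational inference via Wasserstein gradient flows. \emph{NeurIPS}.

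Li, C. and Shkolnik, A. (2024). On minimum trace factor analysis: an old song sung to a new tune. arXiv:2402.02459.

Liu, H. and Barber, R. F. (2020). Between hard and soft thresholding: optimal iterative thresholding algorithms. \emph{Information and Inference}, 9.

Martin, J. K. and McDonald, R. P. (1975). Bayesian estimation in unrestricted factor analysis: a treatment for Heywood cases. \emph{Psychometrika}, 40.

Miller, A. C., Foti, N., and Adams, R. P. (2017). Variational boosting: iteratively refining posterior approximations. \emph{ICML}. arXiv:1611.06585.

Modi, C., Cai, D., and Saul, L. K. (2024). Batch, match, and patch: low-rank approximations for score-based variational inference. arXiv:2410.22292.

Ong, V. M.-H., Nott, D. J., and Smith, M. S. (2018). Gaussian variational approximation with a factor covariance structure. \emph{Journal of Computational and Graphical Statistics}, 27. arXiv:1701.03208.

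Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{Journal of Functional Analysis}, 173.

Stewart, G. W. and Sun, J.-G. (1990). \emph{Matrix Perturbation Theory}. Academic Press.

Tran, M.-N., Nguyen, D. H., and Nguyen, D. (2019). Variational Bayes on manifolds. arXiv:1908.03097.

Zhang, R. Y. (2022). Improved global guarantees for the nonconvex Burer--Monteiro factorization via rank overparameterization. arXiv:2207.01789.

Zhou, B., Gao, J., Tran, M.-N., and Gerlach, R. (2021). Manifold optimization-assisted Gaussian variational approximation. \emph{Journal of Computational and Graphical Statistics}, 30.

\endgroup
\end{document}
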